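# Bounding Efficiency Gains for Average Treatment Effects by Learnability of the Outcome Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how much efficiency prognostic covariates, of any dimension, can give to methods for the average treatment effect that stay valid whenever the propensity score (PS) model is correct. We assume strict overlap and a consistent PS estimate.

First, under moment bounds and a common component in the conditional outcome laws, any estimator with locally negligible bias can be converted into a regression fitted on a constant multiple of the sample size $n$. Ordinary adjustment by this regression has asymptotically no larger variance. Second, for bounded outcomes with conditional densities bounded above and below, the same holds for the power of every valid one-sided confidence bound, up to an error $\varepsilon$ and with $\mathrm{poly}(1/\varepsilon)\,n$ observations. Conversely, for bounded outcomes and working models of small metric entropy, any regression learned from $o(n)$ observations can be used in uniformly valid doubly robust inference.

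Under these conditions, the efficiency bound on a class with a correct PS model equals the semiparametric bound plus a weighted minimax prediction risk, provided that risk is insensitive to slowly growing factors in the sample size. If learning parity with noise is hard, there are single-index outcomes for which exhaustive search is efficient but no valid polynomial-time method gains anything from the covariates.

## 1. Introduction

Covariates serve two purposes in the estimation of an average treatment effect (ATE). They remove confounding, and they reduce variance by explaining the outcome. When their number $p$ is fixed, the limit of the second use is the semiparametric efficiency bound (Robins et al., 1994; Hahn, 1998). When $p$ is large, the outcome regression may be impossible to estimate, and that bound may be out of reach (Robins and Ritov, 1997).

Cheng et al. (2020) proposed a weighting estimator whose propensity score (PS) is smoothed over two fitted indices. They found large gains over the usual doubly robust (DR) estimator when the PS model is correct and the outcome model is wrong, although their estimator has no augmentation term. They also noted that no efficiency bound is established for diverging $p$. This raises a general question. How far can such gains go, and can weighting, matching or any other device achieve a gain that regression adjustment cannot?

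We show that it cannot, if the regression may be trained on a constant multiple of the sample size. We assume strict overlap, a consistent PS estimate and a nondegenerate outcome distribution, as specified in Section 2.2. Theorem 1 treats estimators with small local bias. Theorem 2 treats all valid one-sided confidence bounds for bounded outcomes, with no assumption of asymptotic normality or linearity. Both construct the regression by running the given method on altered data sets. They hold at each distribution, are free of the dimension, and lose no constant factor in the variance. Theorem 3 is a converse for working models of small entropy. Together they give an efficiency bound for DR inference at distributions with a correct PS model.

The closest earlier work is of two kinds. Mou et al. (2022) prove local minimax bounds in which a weighted error for the outcome function is added to the efficient variance. These hold up to constant factors, and the added term is obtained under a shattering condition on the function class. Spiess (2018) represents exactly unbiased estimators in experiments as leave-one-out regression adjustments. We need neither a condition on the function class nor exact unbiasedness, and our bounds also apply to computationally limited methods. Cytrynbaum (2026) gives related lower bounds for covariate-balancing designs over smoothness classes.

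Several tools are borrowed. Bagging damps higher-order Hoeffding components (Buja and Stuetzle, 2006). Fitting a model until given tests cannot tell it from the truth is the method of Trevisan et al. (2009), Hébert-Johnson et al. (2018) and Dwork et al. (2021). Kothari and Livni (2018) turn refutation algorithms into learners. Our converse is a variant of the calibration methods of Wang and Shah (2024) and Liu et al. (2023). The new step is a local alternative that preserves the PS exactly and can be simulated. It is least favorable unless the method reveals a way to improve the current regression.

Section 2 gives the constructions and Section 3 their properties. Section 4 contains two examples, and Section 5 discusses limitations. Complete proofs are in Web Appendix B.

## 2. Method

### 2.1 Notations and Problem Setup

We observe $n\ge2$ independent copies of $Z=(Y,T,X)\sim P$, where $T\in\{0,1\}$ and $X$ lies in an arbitrary standard Borel space. Everything may vary with $n$. Let $\pi(x)=P(T=1\mid X=x)$ and $\mu_k(x)=E(Y\mid X=x,T=k)$. Under consistency and no unmeasured confounding, the ATE is $\Delta(P)=E\{\mu_1(X)-\mu_0(X)\}$.

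We write $Rf=\int f\,dR$ and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(P)$. Define
$$H=\frac{T}{\pi(X)}-\frac{1-T}{1-\pi(X)},\qquad b_P=(1-\pi)\mu_1+\pi\mu_0,\qquad \|d\|_w^2=E\frac{d(X)^2}{\pi(X)\{1-\pi(X)\}}.$$
Every law $R$ with PS $\pi$ satisfies $\Delta(R)=R(HY)$.

For any function $b$, the mean of $H\{Y-b(X)\}$ is $\Delta(P)$. Averaging this quantity gives the augmented inverse probability weighting (AIPW) estimator. The efficient influence function is $\varphi=H(Y-b_P)-\Delta(P)$. Since $E(\varphi\mid X,T)$ does not depend on $T$,
$$V_P(b):=\operatorname{Var}\{H(Y-b)\}=V_P^*+\|b-b_P\|_w^2,\qquad V_P^*=\|\varphi\|^2. \tag{1}$$
Here $V_P^*$ is the semiparametric bound.

Under a correct logistic PS model, the influence function derived by Cheng et al. (2020) is also of the form $H(Y-b)-\Delta$. Its $b$ combines the two double-index regressions with a term $\pi(1-\pi)\gamma^{\mathsf T}x$ that comes from estimating the PS. Our results show that this form is general.

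### 2.2 Conditions on the Outcome and the Working Models

Fix $c\in(0,1/4]$ and $\alpha\in(0,1/2)$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $C$ depend only on $c$ and $\alpha$. The constructions take a PS estimate $\tilde\pi$ from independent data, which we treat as fixed. Put $\omega=E|\tilde\pi(X)-\pi(X)|$.

**(C1)** $\pi$ and $\tilde\pi$ take values in $[c,1-c]$.

**(C2)** $|\mu_k|\le1$, $EY^4\le1/c$, and $P(Y\in\cdot\mid X,T)\ge c\lambda(\cdot)$ for a known probability measure $\lambda$.

**(C3)** $Y\in[0,1]$, and given $(X,T)=(x,k)$ it has a density $p(y\mid x,k)\in[c,1/c]$. The density is with respect to a known probability measure $\lambda$ on $[0,1]$ whose variance is at least $c$.

**(C4)** The working PS model $\Pi_n$ consists of functions into $[c,1-c]$, and the working outcome model $\mathcal M_n$ of pairs of functions into $[0,1]$. Each has a $1/n$-net in supremum norm with at most $e^{h_n}$ elements, where $\log n\le h_n\le n^{1/5}$.

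Binary outcomes with success probabilities in $[c,1-c]$ satisfy (C2) and (C3). Gaussian errors with fixed variance and $|\mu_k|\le1$ satisfy (C2) for small $c$. Under (C1) and (C3), $c^2\le V_P(b)\le c^{-2}$ for every $b$ with values in $[0,1]$.

The entropy bound in (C4) covers generalized linear working models with fixed sparsity, Lipschitz links, bounded covariates and coefficients, and $\log p\le n^{1/6}$.

### 2.3 Extracting a Regression from an Estimator

Let $\hat\Delta$ be any estimator, possibly randomized, that takes $n$ observations. From a training sample of size $N=\lceil2n/c\rceil$, draw $B=n^2$ independent ordered subsamples $\mathcal D_j$ of size $n-1$, each without replacement. For each $j$, also draw $y_j\sim\lambda$, a uniform position and a random seed.

Let $\hat\Delta(z;\mathcal D_j)$ be the estimate when $z$ is inserted into $\mathcal D_j$ at that position. With $\bar y=\int y\,d\lambda$, define
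$$\hat b(x)=\operatorname{clip}_{[-1,1]}\Big[\bar y-\tilde\pi(x)\{1-\tilde\pi(x)\}\frac nB\sum_{j=1}^B\big\{\hat\Delta(y_j,1,x;\mathcal D_j)-\hat\Delta(y_j,0,x;\mathcal D_j)\big\}\Big]. \tag{2}$$
This measures how the estimate responds when one artificial subject with covariates $x$ changes arm.

### 2.4 Extracting a Regression from a Confidence Bound

Let $L$ be any lower confidence bound, possibly randomized, that takes $n$ observations. We maintain a fitted conditional density $q(y\mid x,k)\in[0,1/c]$ with respect to $\lambda$, with means $m_k(x)$. Let $Q$ be the law in which $(X,T)$ is distributed as under $P$ and $Y$ is drawn from $q$. Writing $\tilde H$ for $H$ with $\tilde\pi$ in place of $\pi$, put
$$b_q=(1-\tilde\pi)m_1+\tilde\pi m_0,\qquad D=\tilde H(Y-b_q),\qquad A=(1-cD)/2\in[0,1].$$

For $\rho,u\in[0,1]$, take two independent observations $Z,Z'\sim P$. With probability $u$, redraw the outcome of $Z'$ from $q$. Then return $Z'$ with probability $\rho A(Z')$, and $Z$ otherwise. The result has law
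$$P_{\rho,u}=P+\rho\{A\,M_u-(M_uA)P\},\qquad M_u=uQ+(1-u)P, \tag{3}$$
where $A\,M_u$ is the measure with density $A$ with respect to $M_u$.

Given $\varepsilon\in(0,1)$, set $\eta=\varepsilon^2$ and $M=\lceil C_0\varepsilon^{-14}\rceil$, with $C_0$ sufficiently large depending on $c$. Run $L$ on $\lceil\varepsilon^{-3}\rceil$ fresh samples and call the values $\tau_j$. Let $\mathcal R$ be the set of multiples of $\varepsilon$ in $(0,1/\varepsilon]$. Starting from $q\equiv1$, repeat the following steps with fresh data, at most $\lceil4c^{-6}\eta^{-2}\rceil+1$ times.

1. Take $Mn$ pairs of observations, each with its own auxiliary random numbers, so that each pair yields a draw from (3) for every $(\rho,u)$.
2. For each $\tau_j$ and each $r\in\mathcal R$, set $\rho=r/\sqrt n$ and form $Mn$ data sets. Each is made by drawing $u$ uniformly and $n-1$ of the pairs without replacement, together with a position and a seed. Let $\hat S(z)$ be the fraction of these data sets on which $L\ge\tau_j$ after $z$ is inserted. Put $\hat f=\sqrt n\,A(\hat S-\bar s)$, where $\bar s$ is the mean of $\hat S$ over $Mn$ fresh observations.
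3. For $f=D$, $f=D^2$ and each $\hat f$, estimate $(Q-P)f$ on $Mn$ further observations. The estimate is the mean of $f(Y',T,X)-f(Y,T,X)$, with $Y'$ drawn from $q$.
4. If no estimate exceeds $2\eta$ in absolute value, stop. Otherwise choose one that does, with sign $\varsigma$. For each $(x,k)$, replace $q$ by the $L^2(\lambda)$ projection of $q-\varsigma c^5\eta f/4$ onto the densities with values in $[0,1/c]$.

The output is $\hat b=b_q$, and at most $C\varepsilon^{-18}n$ observations are used.

When $\lambda$ has finite support, fitting $\hat b$ and evaluating it at a point take polynomially many operations and calls to $L$ and $\tilde\pi$, in $n$, $1/\varepsilon$ and the size of the support. To see this, store the data sets from step 2 and recompute $q(\cdot\mid x,k)$ round by round.

## 3. Robustness and Efficiency Properties

The regressions of Section 2 depend on the method and on training data, but not otherwise on $P$.

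**Theorem 1.** *Suppose (C1) and (C2) hold and $\sigma^2=n\operatorname{Var}_P(\hat\Delta)<\infty$. Suppose that, for some $\delta\in[0,1]$,*
$$|E_R\hat\Delta-\Delta(R)|\le\delta/\sqrt n$$
*for every law $R$ with PS $\pi$ and $\chi^2(R,P)\le1/n$. Then the regression (2), trained on $\lceil2n/c\rceil$ observations from $P$, satisfies*
$$E\,V_P(\hat b)\le\sigma^2+C(1+\sigma^2)(\delta^{1/2}+n^{-1/4})+C\omega.$$

*Proof sketch:* Small bias forces the linear Hoeffding component of $\hat\Delta$ to be close to an AIPW score. Formula (2) reads off the regression in that score. Its noise comes from the higher-order components, which already contribute to $\sigma^2$.

Confidence bounds need not come from estimators with small bias. The next result requires only coverage.

**Theorem 2.** *Suppose (C1) and (C3) hold, and that $R^n\{L>\Delta(R)\}\le\alpha$ for every law $R$ with PS $\pi$ and outcomes in $[0,1]$. Let $\varepsilon\in(0,1)$ and $n\ge\varepsilon^{-6}$. With probability at least $1-\varepsilon$, the regression of Section 2.4, trained on at most $C\varepsilon^{-18}n$ observations from $P$, satisfies*
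$$P^n\Big\{L>\Delta(P)-\frac t{\sqrt n}\Big\}\le\Phi\Big\{\frac{t}{V_P(\hat b)^{1/2}}-z_\alpha\Big\}+C(\varepsilon+\omega)\qquad\text{for all }t\ge0. \tag{4}$$

*Proof sketch:* The law $P_{\rho,1}$ has the true PS and a smaller ATE, so coverage limits the behavior of $L$ there. The law $P_{\rho,0}$ is a tilt of $P$ by the AIPW score, so the Neyman–Pearson lemma compares it with $P$. If $L$ distinguishes these two laws, step 4 moves $q$ closer to the truth. This can happen only a bounded number of times.

The leading term in (4) is the limiting power of the Wald bound for AIPW with regression $\hat b$. Upper bounds are handled by replacing $Y$ with $1-Y$, and equal-tailed intervals by treating each end separately.

### 3.1 Robustness

Let $\mathcal U_n$ contain all laws with $Y\in[0,1]$ and $c\le\pi\le1-c$ for which $\pi\in\Pi_n$ or $(\mu_0,\mu_1)\in\mathcal M_n$. Call a sequence of lower bounds $L_n$ *doubly robust* if
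$$\limsup_n\sup_{R\in\mathcal U_n}R^n\{L_n>\Delta(R)\}\le\alpha.$$
At any $P$ with $\pi\in\Pi_n$, such a sequence meets the coverage hypothesis of Theorem 2 at level $\alpha+o(1)$. The next result shows that double robustness and estimation of the PS impose no further loss there.

**Theorem 3.** *Suppose (C4) holds, and let $\hat b$ be any regression with values in $[0,1]$ trained on $o(n)$ observations. There is a doubly robust sequence $L_n$, using $n$ observations in total, such that*
$$P^n\{L_n>\Delta(P)-t/\sqrt n\}\ge E\,\Phi\{tV_P(\hat b)^{-1/2}-z_\alpha\}-o(1),$$
*uniformly over $t\ge0$ and $P\in\mathcal U_n$ with $\pi\in\Pi_n$ and $V_P^*\ge c^2$.*

### 3.2 Efficiency

Let $\mathcal P_n$ be any class of laws that satisfy (C3), with a common $\lambda$, and have $\pi\in\Pi_n$. Its weighted minimax prediction risk from $N$ observations is
$$\mathfrak R_n(N)=\inf_{\hat b}\sup_{P\in\mathcal P_n}E\|\hat b-b_P\|_w^2 .$$
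Say that $L_n$ has *excess variance at most $e$* on $\mathcal P_n$ if, for every $t>0$,
$$\liminf_n\inf_{P\in\mathcal P_n}\Big[P^n\{L_n>\Delta(P)-t/\sqrt n\}-\Phi\{t(V_P^*+e)^{-1/2}-z_\alpha\}\Big]\ge0 .$$

**Corollary 1.** *Suppose (C4) holds and $\mathcal P_n$ is as above.*

*(a) If some doubly robust sequence has excess variance at most $e$, then $\limsup_n\mathfrak R_n(K_nn)\le e$ for every $K_n\to\infty$.*

*(b) If $\limsup_n\mathfrak R_n(N_n)\le e$ for some $N_n=o(n)$, then some doubly robust sequence has excess variance at most $e$.*

*Hence, if $\mathfrak R_n(n/K_n)$ and $\mathfrak R_n(K_nn)$ have a common limit $e$ for some $K_n\to\infty$, the smallest attainable excess variance is exactly $e$.*

The efficiency bound is then $V_P^*+e$. The class $\mathcal P_n$ is not required to be smooth, sparse or convex. Only the combination $b_P$ of the two outcome regressions has to be learned.

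## 4. Examples

Both examples use the regime $p\asymp n^\nu$, $\nu\in(0,1)$, of Cheng et al. (2020). The outcome is binary, $\pi=1/2$, $\Pi_n=\{1/2\}$ and $\mu_0=\mu_1=\mu$. The model $\mathcal M_n$ is any model satisfying (C4).

### 4.1 An Exact Bound with Diverging Dimension

Let $X$ consist of $K$ independent blocks $X^{(k)}$, each of $\lfloor n^\nu\rfloor$ independent fair signs. Fix $\theta_k\ge0$ with $\sum_k\theta_k<1/2$. Let $\mathcal P_n$ contain all laws with
$$\mu(x)=\frac12+\sum_{k=1}^K\theta_k\operatorname{sgn}f_k(x^{(k)}),$$
where $f_k$ is any polynomial of degree at most $k$.

**Corollary 2.** *If $1/\nu$ is not an integer, the smallest excess variance of a doubly robust sequence on this class is $4\sum_{k>1/\nu}\theta_k^2$.*

### 4.2 A Computational Limit on Efficiency

Let $X$ be uniform on $\{0,1\}^p$ and $n=\lceil p^{1/\nu}\rceil$. Fix $\vartheta\in(0,1/2)$. Under $P_\beta$, the outcome is $\beta^{\mathsf T}X \bmod 2$, flipped with probability $\vartheta$. Thus $\mu$ is a single-index function with a cosine link. Here $\Delta=0$ and $V^*=4\vartheta(1-\vartheta)$, while the choice $b=1/2$ has variance $1$.

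The learning parity with noise assumption (Blum et al., 1993) says that every polynomial-time algorithm recovers a uniformly random $\beta\in\{0,1\}^p$ from such pairs $(X,Y)$ with probability tending to zero.

**Corollary 3.** *Some doubly robust sequence has excess variance zero on $\{P_\beta\}$. Under the learning parity with noise assumption, every doubly robust sequence computable in polynomial time satisfies, for each $t>0$,*
$$2^{-p}\sum_\beta P_\beta^n(L_n>-t/\sqrt n)\le\Phi(t-z_\alpha)+o(1).$$

The ratio of the two variances is $1/\{4\vartheta(1-\vartheta)\}$, which can be arbitrarily large.

## 5. Discussion

Under the stated conditions, a method that is valid for every outcome law gains from covariates only as much as it can learn about $b_P$. Lower bounds for prediction, whether statistical or computational, therefore become lower bounds on the variance and length of treatment effect inference.

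The results have four limitations.

- The extracted regression uses more observations than the original method. Corollary 1 therefore brackets the bound, but does not determine it, when prediction risk changes with the ratio $N/n$. This happens in proportional asymptotics. We do not know whether the extra observations are necessary, and the exponent 18 is not optimized.
- Conditions (C2) and (C3) exclude outcomes that are nonconstant deterministic functions of the covariates, and Theorem 2 needs bounded outcomes.
- The efficiency bound concerns laws with a correct PS model. It says nothing about laws at which only the outcome model is correct.
- The construction for Theorem 3 searches over nets and need not run in polynomial time.

## References

Blum, A., Furst, M., Kearns, M., and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.

Buja, A. and Stuetzle, W. (2006). Observations on bagging. *Statistica Sinica* 16, 323–351.

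Cheng, D., Chakrabortty, A., Ananthakrishnan, A. N., and Cai, T. (2020). Estimating average treatment effects with a double-index propensity score. *Biometrics* 76. arXiv:1702.01349.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N., and Yona, G. (2021). Outcome indistinguishability. *STOC*.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. *STOC*.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

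Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing* 22, 1331–1348.

Liu, L., Wang, X., and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Mou, W., Wainwright, M. J., and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89, 846–866.

Spiess, J. (2018). Optimal estimation when researcher and social preferences are misaligned. Working paper.

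Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* 52.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

## Web Appendix A: Standard Results

Besides the Neyman–Pearson lemma, the Berry–Esseen theorem and Hoeffding's inequality, we use the following.

**(i)** A symmetric square-integrable $S(Z_1,\dots,Z_n)$ has an orthogonal Hoeffding decomposition $S=ES+\sum_{k\ge1}\sum_{|I|=k}s_k(Z_I)$. Each $s_k$ is symmetric and has mean zero in each argument.

**(ii)** The empirical distribution function of $G$ observations has uniform error above $x$ with probability at most $2e^{-2Gx^2}$.

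**(iii)** Suppose the response and at most $e^h$ candidate functions lie in $[0,1]$, with $h\ge1$, and one candidate is uniformly within $1/n$ of the regression function. Least squares on $N\le n$ observations then has squared $L^2$ error at most $Ch/N$, with probability at least $1-e^{-h}$. This follows from Bernstein's inequality.

**(iv)** If $\Gamma(F,b)$ is centered and $s$-sub-Gaussian in $F$ for each fixed $b$, then $|E\Gamma(F,\hat b)|\le s\{2I(F;\hat b)\}^{1/2}$, where $I$ is mutual information (Xu and Raginsky, 2017).

**(v)** Given query access to $b:\{0,1\}^p\to[0,1]$, one can list all $\beta$ with $|E\{b(X)-\tfrac12\}(-1)^{\beta^{\mathsf T}X}|\ge\kappa$, for uniform $X$. This takes time polynomial in $p$ and $1/\kappa$ and succeeds with probability at least $0.9$ (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993).

## Web Appendix B: Derivations

### Supporting Lemmas

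**Lemma 1.** *Let $S$ be symmetric and square-integrable under $R^n$, and put $S_1(z)=E(S\mid Z_1=z)$. Let $U(z)$ be the average of $S(z,Z_J)$ over all $(n-1)$-subsets $J$ of $N\ge2n$ independent draws from $R$. Then $EU(z)=S_1(z)$ and*
$$E\operatorname{Var}_R(U-S_1)\le 2W/N,\qquad W:=\operatorname{Var}S-n\operatorname{Var}_RS_1\ge0,$$
*where $\operatorname{Var}_R$ is taken over $z$.*

*Proof.* Put $W_k=\binom nk\|s_k\|_{L^2(R^k)}^2$, so that $W=\sum_{k\ge2}W_k$. By (i), up to a term free of $z$,
$$U(z)-S_1(z)=\sum_{k\ge2}\frac{\binom{n-1}{k-1}}{\binom N{k-1}}\sum_{|J|=k-1}s_k(z,Z_J),$$
where $J$ ranges over subsets of the $N$ draws. By orthogonality, the mean square of this sum is
$$\sum_{k\ge2}\frac{kW_k}{n}\,\frac{\binom{n-1}{k-1}}{\binom N{k-1}}\le\sum_{k\ge2}\frac{kW_k}{n}\Big(\frac nN\Big)^{k-1}.$$
Finally, $kx^{k-1}\le2x$ for $k\ge2$ and $0\le x\le1/2$. ∎

**Lemma 2.** *Let $|D|\le1/c$ and $v=\operatorname{Var}_PD\ge c^2/2$. Let $P_s=\{1-s(D-PD)\}P$ with $0<s\le c/4$. If a test $\psi$ has $P_s^n\psi\le\alpha'$, where $\alpha'\in[\alpha,3/4]$, then*
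$$P^n\psi\le\Phi\{\Phi^{-1}(\alpha')+s\sqrt{nv}\}+C(n^{-1/2}+\sqrt n\,s^2).$$

*Proof.* Write $\xi=n^{-1/2}+\sqrt n s^2$, so that $s\le\xi$. We may assume that $\xi$ is small.

The log likelihood ratio is $s\sum_i\ell(Z_i)$, where $\ell=-s^{-1}\log\{1-s(D-PD)\}=D-PD+O(s)$. The variance of $\ell$ is $v+O(s)$ under both laws, and $P\ell-P_s\ell=sv+O(s^2)$.

By Berry–Esseen, the distribution function of $\sum_i(\ell(Z_i)-P_s\ell)/\sqrt{nv}$ is within $C\xi$ of that of $N(0,1)$ under $P_s^n$. Under $P^n$ it is within $C\xi$ of that of $N(s\sqrt{nv},1)$. Choose a threshold test whose size lies in $[\alpha',\alpha'+C\xi]$, and apply the Neyman–Pearson lemma. ∎

**Lemma 3.** *Let $\ell(u)=E\{Ju(X)^2-2J'u(X)\}$, where $J\ge0$ and $J'$ are observable and bounded by $C$, and $E(J\mid X)\ge c$. Suppose its minimizer $u^*$ takes values in a known interval $I\subseteq[-C,C]$. Let $u_0,u_1$ take values in $I$, let $\mathcal G$ contain at most $e^h$ functions with $h\ge1$, and let $a>0$ and $\gamma\in(0,1)$.*

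*From $Ch\gamma^{-6}$ observations one can compute $u$ with values in $I$ such that, with probability at least $1-C\gamma^{-2}e^{-2h}$:*

*(a) $\ell(u)\le\ell(u_1)+3\gamma^2$;*

*(b) $|E\,d(X)\{Ju(X)-J'\}|\le Ca\gamma$ for all $d\in\mathcal G$ with $\|d\|\le a$;*

*(c) $u=u_0$ if $\ell(u_0)-\ell(u^*)<\gamma^2$.*

*Proof.* Put $f_d=\operatorname{clip}_{[-1,1]}(\gamma d/a)$. Start at $u_0$, and allow moves from $u$ to $u_1$ or to $\operatorname{clip}_I(u\pm f_d)$.

In each round, $Ch\gamma^{-4}$ fresh observations estimate all the loss changes to within $\gamma^2$, except with probability $e^{-2h}$. Make a move if its estimated decrease exceeds $2\gamma^2$, and stop if there is none. Each move lowers $\ell$ by at least $\gamma^2$. This proves (c) and bounds the number of rounds by $C\gamma^{-2}$.

At the end, no move lowers $\ell$ by more than $3\gamma^2$, which gives (a). Clipping to $I$ cannot increase $\ell$, so $\ell(u\pm f_d)\ge\ell(u)-3\gamma^2$. Expanding this inequality gives $|Ef_d(Ju-J')|\le C(\|f_d\|^2+\gamma^2)$. If $\|d\|\le a$, then $\|f_d\|\le\gamma$ and $E|\gamma d/a-f_d|\le\|\gamma d/a\|^2\le\gamma^2$. This gives (b). ∎

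### Main Results

**Proof of Theorem 1.** Let $S$ be $\hat\Delta$ averaged over its seed and over orderings of the data. This preserves the bias and does not increase the variance. In the notation of Lemma 1, put $g=n(S_1-ES)$. Then $\|g\|^2+nW\le\sigma^2$.

Let $\mathcal T=\{h\in L^2(P):Ph=0,\ E(h\mid X,T)=E(h\mid X)\}$. It contains $\varphi$, and its orthogonal complement among mean-zero functions is $\{Hd(X)\}$. We can therefore write $g=\varphi+e-Hd$ with $e\in\mathcal T$, and obtain
$$\sigma^2\ge V_P^*+2\langle e,\varphi\rangle+\|d\|_w^2+nW. \tag{5}$$

*Step 1: the bias condition.* Take $h\in\mathcal T$ with $\|h\|\le1$ and $|h|\le\sqrt n$, and take $u\in(0,1]$. The law $R=(1+uh/\sqrt n)P$ has PS $\pi$ and $\chi^2(R,P)\le1/n$. Also $\sqrt n\{\Delta(R)-\Delta(P)\}=u\langle\varphi,h\rangle$.

Expand the likelihood ratio of $R^n$ and apply Cauchy–Schwarz to the terms of order two and higher:
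$$\big|\sqrt n(E_RS-E_PS)-u\langle g,h\rangle\big|\le\sigma\Big\{\sum_{k\ge2}\binom nk\frac{u^{2k}}{n^k}\Big\}^{1/2}\le\sigma u^2.$$
Hence $|\langle e,h\rangle|\le2\delta/u+\sigma u$. Taking $u=\sqrt\delta$, or letting $u\downarrow0$ if $\delta=0$, gives
$$|\langle e,h\rangle|\le(2+\sigma)\sqrt\delta. \tag{6}$$

We use (6) in two directions. For the first, write $\varphi=\mu_1-\mu_0-\Delta+H(Y-\mu_T)$. Truncate $Y-\mu_T$ at $n^{1/4}$ and recenter it given $(X,T)$. The resulting $\varphi'\in\mathcal T$ has $|\varphi'|\le Cn^{1/4}$, $\|\varphi'\|\le C$ and $\|\varphi-\varphi'\|\le Cn^{-1/4}$. Since $\|e\|\le\sigma+C$,
$$|\langle e,\varphi\rangle|\le C(1+\sigma)(\sqrt\delta+n^{-1/4}). \tag{7}$$

For the second direction, define the contrast $f_\lambda(x)=\int\{f(y,1,x)-f(y,0,x)\}\,d\lambda(y)$ for any function $f$. Let $\Lambda\le1/c$ be the density of $\lambda$ with respect to the conditional law of $Y$ given $(X,T)$. The function $h=\operatorname{sgn}\{e_\lambda(X)\}H(\Lambda-1)$ is bounded by $c^{-2}$ and has $E(h\mid X,T)=0$.

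Because $E(e\mid X,T)$ does not depend on $T$, we have $\langle e,h\rangle=E|e_\lambda(X)|$. Thus (6), applied to $c^2h$, gives
$$E|e_\lambda(X)|\le C(1+\sigma)\sqrt\delta. \tag{8}$$

*Step 2: the regression.* First take $\tilde\pi=\pi$. We have $g=H(Y-b_P-d)-\Delta+e$. Before clipping, (2) therefore equals
$$b_P+d-\pi(1-\pi)e_\lambda+\zeta,$$
where $\zeta(x)$ has mean zero over the training data and the resampling.

For any $f$ and any constant $a$, Jensen's inequality and (C2) give
$$\|\pi(1-\pi)f_\lambda\|_w^2=E\{\pi(1-\pi)f_\lambda^2\}\le c^{-1}\|f-a\|^2 .$$
Here we used $\pi(1-\pi)(x_1-x_0)^2\le\pi x_1^2+(1-\pi)x_0^2$.

By Lemma 1, the part of $\zeta$ due to the training sample has mean squared $w$-norm at most $2n^2W/(cN)\le nW$. The same inequality bounds the contribution of a single resampling draw by $n\sigma^2/c$. Averaging over $B=n^2$ draws gives
$$E\|\zeta\|_w^2\le nW+\sigma^2/(cn).$$

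Clipping is 1-Lipschitz and $b_P\in[-1,1]$, so $(\hat b-b_P)^2\le(d+\zeta)^2+|e_\lambda|$. Consequently
$$E\|\hat b-b_P\|_w^2\le\|d\|_w^2+nW+\sigma^2/(cn)+CE|e_\lambda|.$$
Combining this with (1), (5), (7) and (8) proves the theorem for $\tilde\pi=\pi$.

In general, the map $a\mapsto\operatorname{clip}_{[-1,1]}(\bar y-ax)$ is $C$-Lipschitz on $[c/2,1/4]$, uniformly in $x$, because $|\bar y|\le C$. Replacing $\pi$ by $\tilde\pi$ thus changes $\hat b$ by at most $C|\tilde\pi-\pi|$ and $V_P(\hat b)$ by at most $C\omega$. ∎

**Proof of Theorem 2.** We may assume that $\varepsilon$ and $\omega$ are below a small constant, since otherwise (4) is trivial. Then $\rho=r/\sqrt n\le\varepsilon^2\le1/2$ for all $r\in\mathcal R$, and so $P\le2P_{\rho,u}$.

*Step 1: comparing the two ends of the path.* Fix $q$, $\tau_j$ and $r$. Let $\psi$ be the indicator of $L\ge\tau_j$, averaged over seeds and orderings. Put $F(u)=P_{\rho,u}^n\psi$, and let $g_u(z)$ be the mean of $\psi$ given $Z_1=z$ under $P_{\rho,u}^n$. Differentiating (3) gives
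$$F'(u)=n\rho\,(Q-P)\{A(g_u-Pg_u)\}.$$
Therefore
$$F(1)-F(0)=r\,(Q-P)f,\qquad f=\sqrt n\,A\int_0^1(g_u-Pg_u)\,du. \tag{9}$$
By (i), the variance of $g_u$ under $P_{\rho,u}$ is at most $1/(4n)$. Its variance under $P$ is at most twice this, so $\|f\|\le1$.

The function $\hat f$ in the algorithm estimates $f$, and
$$E\|\hat f-f\|^2\le C/M. \tag{10}$$
There are three sources of error.

- Given the pairs, the mean of $\hat S$ is $\int_0^1 U_u\,du$, where $U_u$ is the average in Lemma 1 with $R=P_{\rho,u}$ and $N=Mn$. That lemma and Jensen's inequality give $nE\operatorname{Var}_P\{\int_0^1(U_u-g_u)\,du\}\le1/M$.
- Using $Mn$ random data sets in place of this mean contributes at most $n/(Mn)$.
- Centering by $\bar s$ in place of $P\hat S$ contributes $nE\operatorname{Var}_P(\hat S)/(Mn)\le C/M$.

Since $0\le A\le1$, these bounds prove (10).

*Step 2: the algorithm stops.* Call a round successful if every $\|\hat f-f\|\le\eta$ and every estimate in step 3 has error at most $\eta$.

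If the first condition holds, all candidate functions have $L^2(P)$ norm at most $2c^{-2}$. Moreover $Q\le c^{-2}P$. By (10), Markov's inequality and Chebyshev's inequality, each candidate therefore causes failure with probability at most $C/(M\eta^2)$, given the earlier rounds.

There are at most $C\varepsilon^{-5}$ candidates in each of at most $C\varepsilon^{-4}$ rounds. For large $C_0$, all rounds succeed with probability at least $1-\varepsilon/2$. We work on this event.

Let $\Psi(q)$ be the squared distance from $q$ to $p$ in $L^2(P_{X,T}\otimes\lambda)$. Initially $\Psi\le1/c$. In this space, the inner product of $q-p$ with a candidate $f$ is $(Q-P)f$, and the squared norm of $f$ is at most $4c^{-5}$.

An update uses a candidate with $\varsigma(Q-P)f\ge\eta$. The projection cannot increase $\Psi$, because $p$ belongs to the convex constraint set. Hence $\Psi$ falls by at least
$$2(c^5\eta/4)\eta-(c^5\eta/4)^2\,4c^{-5}=c^5\eta^2/4.$$
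The algorithm therefore stops within the allowed number of rounds. For the final $q$,
$$|(Q-P)D|+|(Q-P)D^2|\le C\eta,\qquad |(Q-P)f|\le C\eta \tag{11}$$
for every function $f$ in (9). The second bound uses $|(Q-P)(\hat f-f)|\le C\|\hat f-f\|$.

*Step 3: the alternative has the same PS and a smaller ATE.* Under $Q$,
$$E(D\mid X,T)=m_1(X)-m_0(X).$$
This does not depend on $T$, whatever $\tilde\pi$ is. By (3), $P_{\rho,1}$ thus has PS exactly $\pi$. With $\Delta=\Delta(P)$, it follows that
$$\Delta(P_{\rho,1})-\Delta=\frac\rho2\{Q(HY)-\Delta\}-\frac{\rho c}2\{Q(DHY)-\Delta\,QD\}.$$

The laws $P$ and $Q$ agree on $(X,T)$, so $(Q-P)(\tilde HY)=(Q-P)D$. By (11), both $Q(HY)$ and $QD$ equal $\Delta+O(\eta+\omega)$. Also $Q(DHb_q)=0$, because $E(H\mid X)=0$. Hence
$$Q(DHY)=QD^2+O(\omega)=PD^2+O(\eta+\omega).$$
Write $V=V_P(b_q)$. Then $v:=\operatorname{Var}_PD=V+O(\omega)$, and for some constant $C_1$,
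$$\Delta(P_{\rho,1})\le\Delta-\frac{rc}{2\sqrt n}V_-,\qquad V_-=V-C_1(\eta+\omega)\ge c^2/2. \tag{12}$$

*Step 4: the power bound.* By (ii), with probability at least $1-\varepsilon/2$, every interval that contains no $\tau_j$ has probability at most $\varepsilon$ under the law of $L$. We also work on this event.

Fix $t\ge0$ and put $\tau=\Delta-t/\sqrt n$. We may assume $t\le C\{\log(1/\varepsilon)\}^{1/2}$, since otherwise the right side of (4) exceeds one. We may also assume $P^n(L>\tau)>\varepsilon$.

Let $\tau_j$ be the smallest threshold above $\tau$, and define $\psi$ from it as in Step 1. Then $P^n(L>\tau)\le P^n\psi+\varepsilon$.

Choose the smallest $r\in\mathcal R$ with $rcV_-/2\ge t$. It exists for small $\varepsilon$. By (12), $\Delta(P_{\rho,1})\le\tau<\tau_j$, so coverage gives $F(1)\le\alpha$. By (9) and (11),
$$F(0)\le\alpha+Cr\eta\le\alpha+C\varepsilon.$$

Now $P_{\rho,0}=\{1-(\rho c/2)(D-PD)\}P$. Apply Lemma 2 with $s=\rho c/2$. Its error term is at most $C\varepsilon$, because $r\le1/\varepsilon$ and $n\ge\varep^{}silon^{-6}$. We obtain
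$$P^n\psi\le\Phi(rc\sqrt v/2-z_\alpha)+C\varepsilon.$$

By the choice of $r$,
$$rc\sqrt v/2\le tV^{-1/2}\{1+C(\eta+\omega)\}+C\varepsilon.$$
Finally, $\Phi\{x(1+a)-z_\alpha\}-\Phi(x-z_\alpha)\le Ca$ for all $x,a\ge0$. This proves (4). ∎

**Proof of Theorem 3.** Set aside the observations used for $\hat b$. On $\lceil n/\log n\rceil$ others, fit $\hat\pi$ and $(\hat\mu_0,\hat\mu_1)$ by least squares over the nets. Put
$$a=C(h_n\log n/n)^{1/2},\qquad\gamma=(h_n^{1/2}\log n)^{-1}.$$
By (iii) and overlap, with probability tending to one, a correct model's fit is within $a$ of the truth and of the truth's nearest net point. Note that $a^2=o(\gamma^2)$ and $a\gamma+a^2=O\{(n\log n)^{-1/2}\}$.

Let $\hat H$ be $H$ with $\hat\pi$ in place of $\pi$, and let $b_0=(1-\hat\pi)\hat\mu_1+\hat\pi\hat\mu_0$. Write $\pi_1=\pi$ and $\pi_0=1-\pi$, and likewise for $\hat\pi$. Apply Lemma 3 three times, using $O(h_n^4\log^6n)=o(n)$ observations in total.

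- To obtain $u$, take $J=\hat H^2$, $J'=\hat H^2(Y-\hat\mu_T)$, $I=[-1,1]$, $u_0=0$ and $u_1=\hat b-b_0$. The set $\mathcal G$ consists of the net points of $\Pi_n$ minus $\hat\pi$.
- To obtain $w_k$ for $k=0,1$, take $J=1(T=k)$, $J'=1$, $I=[1,1/c]$ and $u_0=u_1=1/\hat\pi_k$. The set $\mathcal G$ consists of the $k$th components of the net points of $\mathcal M_n$ minus $\hat\mu_k$.

Put $m_k=\hat\mu_k+u$. Let $\hat\Delta$ and $\hat\sigma^2$ be the sample mean and variance, on the remaining $n'=n-o(n)$ observations, of
$$m_1-m_0+Tw_1(Y-m_1)-(1-T)w_0(Y-m_0). \tag{13}$$
Given the training data, the bias is
$$E(\pi_1w_1-1)(\mu_1-m_1)-E(\pi_0w_0-1)(\mu_0-m_0).$$

Suppose the outcome model is correct. Lemma 3(c) gives $u=0$, and part (b) for each $w_k$ bounds the bias by $C(a\gamma+1/n)$.

Suppose instead that the PS model is correct. Part (c) gives $w_k=1/\hat\pi_k$. The bias is then $E\{(\pi-\hat\pi)\hat H^2(Y-m_T)\}+O(a^2)$, and part (b) for $u$ bounds it by $C(a\gamma+a^2+1/n)$.

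Define
$$L_n=\hat\Delta-(z_\alpha\hat\sigma+\delta_n)/\sqrt{n'},\qquad\delta_n=(\log n)^{-1/4}.$$
In both cases the bias is $o(\delta_n/\sqrt n)$, and (13) is bounded. If its conditional standard deviation is at most $\delta_n^2$, coverage follows from Chebyshev's inequality. Otherwise it follows from Berry–Esseen and the relative consistency of $\hat\sigma$. Both arguments are uniform over $\mathcal U_n$.

Under a correct PS model, (13) equals $\hat H(Y-b_0-u)$, whose variance is $V_P(b_0+u)+O(a)$. Replacing $\hat H$ by $H$ in the loss for $u$ and completing the square gives, uniformly over functions $u'$ into $[-1,1]$,
$$\ell(u')=V_P(b_0+u')+\text{constant}+O(a).$$
Lemma 3(a) now gives $V_P(b_0+u)\le V_P(\hat b)+o(1)$. The power statement follows from Berry–Esseen. ∎

**Proof of Corollary 1.** For (a), fit $\tilde\pi$ by least squares on $n$ observations. By (iii), $\omega\to0$ in probability, uniformly over $\mathcal P_n$.

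Fix a small $\varepsilon$ and apply Theorem 2 at level $\alpha+\varepsilon$, with $t=1$. Its constants are uniform over levels near $\alpha$. The map $V\mapsto\Phi(V^{-1/2}-z_\alpha)$ has a negative derivative bounded away from zero on compact subsets of $(0,\infty)$. Hence
$$V_P(\hat b)\le V_P^*+e+O(\varepsilon)+o(1)$$
with probability at least $1-\varepsilon-o(1)$. The loss is bounded, so $\limsup_n\mathfrak R_n(C\varepsilon^{-18}n)\le e+O(\varepsilon)$. Since $\mathfrak R_n$ is nonincreasing, letting $\varepsilon\downarrow0$ proves (a).

For (b), choose $k_n\to\infty$ with $k_nN_n=o(n)$. Average $k_n$ independent copies of a nearly minimax regression, each clipped to $[0,1]$. By convexity and the law of large numbers, the average has weighted squared error at most $e+o_p(1)$, uniformly over $\mathcal P_n$. Apply Theorem 3. ∎

**Proof of Corollary 2.** By Corollary 1, it suffices to show that $\mathfrak R_n(N)\to4\sum_{k>1/\nu}\theta_k^2$ for $n/\log n\le N\le n\log n$. Here $\|\cdot\|_w^2=4\|\cdot\|^2$ and $b_P=\mu$.

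For the upper bound, fit an intercept and the terms with $k<1/\nu$ by least squares. Degree-$k$ threshold functions have Vapnik–Chervonenkis dimension $O(n^{k\nu})=o(N/\log N)$. The fit is therefore uniformly consistent for the conditional mean given these blocks. The remaining blocks are independent and contribute variance at most $\sum_{k>1/\nu}\theta_k^2$.

For the lower bound, draw each $f_k$ independently as a homogeneous multilinear polynomial of degree $k$. Give its $d_k\asymp n^{k\nu}$ coefficients independent $N(0,1/d_k)$ laws. The outcomes are binary, so the data carry at most $N\log2$ units of information about $f_k$.

Let $\chi$ be a bounded odd Lipschitz function, and let $b$ take values in $[0,1]$. By Parseval's identity and Gaussian concentration, $\langle b,\chi(f_k)\rangle$ is centered and $\operatorname{Lip}(\chi)d_k^{-1/2}$-sub-Gaussian. By (iv), $E\langle\hat b,\chi(f_k)\rangle\to0$ for $k>1/\nu$, uniformly over $\hat b$.

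For each $x$, $f_k(x)$ is standard normal, so we may approximate $\operatorname{sgn}$ by such functions $\chi$. Thus $E\langle\hat b,\operatorname{sgn}f_k\rangle\to0$. Expanding the square, and using the independence and symmetry of the $f_k$, gives
$$E\|\hat b-\mu\|^2\ge\sum_{k>1/\nu}\theta_k^2-o(1).\qquad∎$$

**Proof of Corollary 3.** By (iii), least squares over the $2^p$ possible regressions is uniformly consistent from $n/\log n$ observations. Corollary 1(b) gives the first claim.

Suppose the second claim fails. Along a subsequence, a fraction of the $\beta$ bounded away from zero then has power exceeding $\Phi(t-z_\alpha)$ by a fixed amount.

Pairs $(X,Y)$ become draws from $P_\beta$ when we attach independent fair treatments. Apply Theorem 2 with $\tilde\pi=1/2$, a small fixed $\varepsilon$ and level $\alpha+\varepsilon$. For each such $\beta$, it produces in polynomial time a function with $V(\hat b)\le1-\kappa$, for some fixed $\kappa>0$, with probability at least $1-\varepsilon$.

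By (1),
$$V(\hat b)=1+4\|\hat b-\tfrac12\|^2-8\langle\hat b-\tfrac12,\mu-\tfrac12\rangle.$$
Also $\mu(x)-\tfrac12=-(\tfrac12-\vartheta)(-1)^{\beta^{\mathsf T}x}$. So $\hat b-\tfrac12$ has a Fourier coefficient at $\beta$ that is bounded away from zero.

By (v), we can compute a list containing $\beta$ in polynomial time, and then select $\beta$ by its error on fresh examples. The overall success probability is bounded away from zero along the subsequence. This contradicts the assumption. ∎
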